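# Sharp Worst-Case Convergence Rates of the Uniform Sampling-based Motion Planner for Lipschitz Continuous Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform planner repeatedly picks a random tree node and applies a random control for a random duration, with all three choices uniform. Papadopoulos, Kurniawati and Patrikalakis showed that it is asymptotically optimal for Lipschitz systems with a twice differentiable optimal control. With $m$ control inputs, their bound certifies accuracy $\epsilon$ after $N$ iterations only when $\log N$ is of order $\epsilon^{-(m+2)}$.

We determine the worst-case rate. Assume Lipschitz dynamics and running cost, and let the control set be a convex body of dimension $m\ge2$. For small $\epsilon$, fix any measurable control of bounded duration and clearance $\epsilon$. The planner comes within $\epsilon$ of its cost with probability $1-\eta$ once
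$$\log N\ge C\big(m^2\epsilon^{-3}\log^2(1/\epsilon)+\epsilon^{-1}\log(1/\eta)\big).$$
An explicit example shows that both terms are necessary. We also prove matching bounds for $m=1$.

For $m\ge2$ and a robust optimum, the cost gap is almost surely $O((\log\log N)^{2/3}(\log N)^{-1/3})$. If the running cost is also bounded away from zero, pruning by the best known cost improves the exponent $1/3$ to $2/3$. Both rates are sharp in the worst case. Finally, for open free and goal regions, asymptotic optimality holds for continuous systems with unique global solutions, without any Lipschitz condition.

## 1 Introduction

This paper concerns optimal motion planning for robots whose dynamics can be simulated but not easily inverted. The task is to find a control of least cost that takes the robot to a goal region and avoids the obstacles.

Planners such as RRT\* and PRM\* converge to the optimal cost (Karaman and Frazzoli, 2011), but they need a steering function to join two given states. Papadopoulos et al. (2014) showed that sampling controls can replace steering. They analyzed the *uniform planner*, which expands a uniformly chosen node with a uniformly chosen control.

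Their analysis follows a single chain of $k$ successful expansions, each of probability $\rho$. The resulting failure bound is $N^{-\rho}$ times a polynomial in $\log N$, and it becomes small when $\log N$ is of order $k/\rho$. With sampled integration times, accuracy $\epsilon$ calls for $k\asymp1/\epsilon$ and $\rho\asymp\epsilon^{m+1}$. This suggests that the convergence exponent deteriorates with the control dimension $m$. We show that it does not. Short edges create many near-copies of each good node, and these copies search for the next control in parallel.

Our contributions are the following.

- **Matching bounds (Theorems 1 and 2).** For Lipschitz dynamics and running cost on a regular control set, we find the worst-case value of $\log N$ up to a constant factor, jointly in accuracy and confidence. The comparison control needs bounded duration and clearance $\epsilon$, but it may be merely measurable.
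- **Almost sure rates (Theorems 3 and 4).** If the optimum is robust, the worst-case cost gap is $(\log N)^{-1/3+o(1)}$ in every dimension. With pruning by cost, and running cost bounded away from zero, it is $(\log N)^{-2/3+o(1)}$. We determine the lower-order factors as well.
- **No Lipschitz condition (Theorem 5).** Papadopoulos et al. ask whether asymptotic optimality survives without Lipschitz continuity. It does for continuous systems with unique global solutions and open free and goal regions.

The table gives the orders for fixed $m$ and small $\epsilon$.

| | $\log N$ for accuracy $\epsilon$ | Exponent of $1/N$ in the failure probability |
|---|---|---|
| Papadopoulos et al. | $\epsilon^{-(m+2)}$ | $\epsilon^{m+1}$ |
| Here, $m\ge2$ (sharp) | $\epsilon^{-3}\log^2\frac1\epsilon$ | $\epsilon$ |
| Here, $m=1$ (sharp) | $\epsilon^{-3}(\log\log\frac1\epsilon)^2/\log\frac1\epsilon$ | $\epsilon\log\frac1\epsilon$ |

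Section 2 reviews earlier work. Sections 3 and 4 define the problem and the planners. Section 5 contains the analysis, and Section 6 concludes. Two calculations are placed in the appendices.

## 2 Related Work

Growing a tree by random controls goes back to the Expansive Space Tree line of work (Hsu et al., 1997). The results closest to ours are those of Papadopoulos et al. (2014) and Li et al. (2016). The latter call the uniform planner NAIVE_RANDOM_TREE. They prove its asymptotic optimality under an accessibility condition and for piecewise constant reference controls, and they argue that it converges too slowly to be practical. We know of no earlier matching upper and lower bounds on its cost gap.

Later planners use the positions of the nodes to guide selection or pruning. They include SST (Li et al., 2016; see also Moncton and Frew, 2026), the label correcting method of Paden and Frazzoli (2016), and AO-RRT (Hauser and Zhou, 2016). At fixed accuracy, AO-RRT fails with probability exponentially small in $N$ (Kleinbort et al., 2020). Deshpande and How (2026) give finite-sample guarantees for a deterministic tree search on differentially flat systems. These results concern other algorithms. Our lower bound shows that the uniform planner can have neither an exponential tail nor a polynomial rate in general.

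We borrow several tools.

- The continuous-time embedding of a random recursive tree is classical (Athreya and Karlin, 1968; Pittel, 1994). So is the exponential first moment method for branching processes (Kingman, 1975).
- First-order time discretization of nonconvex systems is known (Sandberg, 2009). We derive the form we need from a theorem of Bárány and Grinberg (1981).
- To stop timing errors from accumulating, we adapt the self-balancing walks of Alweiss et al. (2021) and Liu et al. (2022).
- The openness argument in Theorem 5 resembles that of Paden and Frazzoli for Lipschitz systems.

The new ingredients are the amplification by near-copies and the proof that the resulting rate is best possible.

## 3 Problem Definition

Let $U\subset\mathbb R^m$ be compact with positive volume, and let $\mu$ be the uniform distribution on $U$. Norms are Euclidean and balls are closed. A *control* is a measurable map $\phi:[0,T]\to U$, and $T$ is its *duration*. Its path and cost are given by
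$$\dot\gamma_\phi(s)=f(\gamma_\phi(s),\phi(s)),\qquad \gamma_\phi(0)=q_0\in\mathbb R^n,\qquad D(\phi)=\int_0^Tg(\gamma_\phi(s),\phi(s))\,ds,$$
where $g\ge0$. Write $F=(f,g)$. Let $z_\phi(s)\in\mathbb R^{n+1}$ consist of the state and the accumulated cost, so that $\dot z_\phi=F(\gamma_\phi,\phi)$.

The initial state $q_0$ lies in the interior of the free space $S_{\rm free}$ and outside the closure of the goal region $S_{\rm goal}$. A control is *admissible* if its path stays in $S_{\rm free}$ and ends in $S_{\rm goal}$. Let $D^*$ be the infimum of the costs of admissible controls. We assume $D^*<\infty$.

## 4 Planners with Uniform Sampling

### 4.1 Algorithm Description

Fix a maximal integration time $\tau>0$. The tree starts with the single node $q_0$, and each iteration has three steps.

1. Choose a stored node uniformly at random.
2. Draw a *mark* $(u,\Delta)$ from $\nu=\mu\otimes\mathrm{Unif}[0,\tau]$, and apply the input $u$ for time $\Delta$ from that node.
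3. Store the resulting node if the new edge is collision free.

Let $D_N$ be the least cost of an admissible control in the tree after $N$ iterations, with $D_N=\infty$ if there is none. Iterations that end in a collision are counted. This is the planner of Papadopoulos et al. in its version with sampled integration times.

The *cost-pruned planner* also rejects a new node whose cost is at least the best admissible cost already found. We write $D_N^{\rm pr}$ for its output. A test of this kind appears in their Algorithm 1, but not in their analysis.

### 4.2 Complexity

An iteration of either planner uses one propagation, one collision check and constant bookkeeping. We therefore measure work by $N$.

## 5 Analysis

We embed the planner in continuous time. The letter $t$ denotes this search time, while $s$ denotes time along a path.

From its birth, each node independently produces children according to a Poisson process of rate one. The marks are independent with law $\nu$. This defines a *full tree*, in which obstacles are ignored. A node $v$ determines a piecewise constant control $\phi_v$ of duration $s_v$. Let $J(t)$ be the least cost of an admissible node born by time $t$.

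By memorylessness, the successive births from stored parents have the law of the planner's iterations. If $\sigma_N$ is the time of the $N$th such birth, then
$$D_N=J(\sigma_N).$$

We use two standard facts about a Yule tree, in which every node has children at rate $p$. The expected number of nodes of generation $j$ born by time $t$ is $(pt)^j/j!$. The total size $Y$ at time $t$ is geometric, with $P(Y>j)=(1-e^{-pt})^j$. In particular $P(Y\le y)\le ye^{-pt}$. For $p=1$ this gives
$$P(\sigma_N\le t)\le\exp(-Ne^{-t}),\qquad\text{and, without obstacles,}\quad P(\sigma_N>t)\le Ne^{-t}.\tag{1}$$

### 5.1 Optimality

**Definition 1.** A control is *$\epsilon$-clear* if the ball of radius $\epsilon$ about each point of its path lies in $S_{\rm free}$, and the ball of radius $\epsilon$ about its endpoint lies in $S_{\rm goal}$.

We make two assumptions.

- **(A1)** $|F(x,u)-F(x',u')|\le L(|x-x'|+|u-u'|)$.
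- **(A2)** $\operatorname{diam}U\le1$, and there is $c_U>0$ with $\mu(B(u,r))\ge c_Ur^m$ for all $u\in U$ and $0<r\le1$.

The diameter bound is a normalization. Every convex body of diameter at most one satisfies (A2) with $c_U=1$, because $u+r(U-u)\subset U\cap B(u,r)$.

For small $\epsilon$ define
$$\ell(\epsilon)=(m-1)\log\tfrac1\epsilon+\log\log\tfrac1\epsilon,\qquad b(\epsilon)=\begin{cases}\log\frac1\epsilon,&m=1,\\1,&m\ge2,\end{cases}\qquad \Lambda(\epsilon)=\frac{\ell(\epsilon)^2}{b(\epsilon)\,\epsilon^3}.$$

Fix $\bar T$. Let $M\ge1$ bound $|F(x,u)|$ for all $u\in U$ and all $x$ reachable within time $\bar T$, ignoring obstacles. In this subsection, $C$, $c$ and the constants in $O(\cdot)$ depend only on $n,L,M,\bar T,\tau,c_U$. The threshold implicit in "small" may depend on all problem data, including $m$, but not on the control being approximated.

Fix an admissible control $\phi$ of duration $T\le\bar T$. Note that $T\ge\operatorname{dist}(q_0,S_{\rm goal})/M>0$. Put
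$$G(s,u)=F(\gamma_\phi(s),u).$$
This function is bounded by $M$, is $L$-Lipschitz in $u$, and is $LM$-Lipschitz in $s$. For a control $\psi$ of duration at most $T$, define its *defect*
$$E_\psi(s)=\Big|\int_0^s\big(G(y,\psi(y))-G(y,\phi(y))\big)\,dy\Big|.$$

The plan is as follows. We replace $\phi$ by a step control of mesh $h\asymp\epsilon$, which the tree follows one step at a time. At each step we allow an error of order $h^2$ for producing near-copies of the current node. We then wait for any one of these copies to draw the next input accurately.

The first lemma converts a small defect into closeness of paths and costs.

**Lemma 1.** $|z_\psi(s)-z_\phi(s)|\le E_\psi(s)+Le^{L\bar T}\int_0^sE_\psi(y)\,dy$.

*Proof.* By (A1), the left side is at most $E_\psi(s)+L\int_0^s|z_\psi-z_\phi|$. Apply Gronwall's inequality. ∎

Let $h$ be small and $k=\lfloor T/h\rfloor$. A *step control* $(u_1,\dots,u_k)$ takes the value $u_i\in U$ on $[(i-1)h,ih)$.

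**Lemma 2.** Some step control $\bar u$ has $E_{\bar u}\le Ch$ on $[0,kh]$.

*Proof.* We use the following theorem of Bárány and Grinberg (1981). If $A_1,A_2,\dots$ are subsets of the unit ball of $\mathbb R^d$ with $0\in\operatorname{conv}A_i$, then there are $x_i\in A_i$ with $|x_1+\dots+x_j|\le2d$ for every $j$.

The average $a_i=h^{-1}\int_{(i-1)h}^{ih}G(ih,\phi(y))\,dy$ lies in the convex hull of the compact set $G(ih,U)$. Applying the theorem to the sets $(G(ih,U)-a_i)/(2M)$ gives $u_i\in U$ with
$$\Big|\sum_{i\le j}\big(G(ih,u_i)-a_i\big)\Big|\le4(n+1)M\qquad(j\le k).$$
Replacing $G(y,\cdot)$ by $G(ih,\cdot)$ changes the defect by at most $2LMh^2$ per step. An incomplete last step contributes at most $2Mh$. ∎

The failure probability will be governed by the mass of first edges from which tracking can start.

**Lemma 3.** There is a set $V$ of marks with $\nu(V)\ge c\,h\,b(h)$ and the following property. For each $(u,\Delta)\in V$ there are an integer $0\le j\le k-2$ and a step control $\tilde u$ such that
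$$|\Delta-jh|\le h/4,\qquad \int_0^\Delta|u-\tilde u(y)|\,dy\le3h,\qquad E_{\tilde u}(s)\le Ch+C\sqrt h\,\mathbf 1_{\{s\le\sqrt h\}}.$$

*Proof.* For $m\ge2$, take $V=U\times[0,h/4]$, $j=0$ and $\tilde u=\bar u$.

Let $m=1$, and put $K=\lfloor h^{-1/2}\rfloor$, which is at most $k-2$ for small $h$. For each integer $1\le j\le\sqrt K$, cover $U$ by $j$ intervals of length $1/j$. One interval contains the values of at least $K/j\ge j$ of the first $K$ steps of $\bar u$. Form $\tilde u$ by moving $j$ such steps to the front, and let $a_j$ be one of their values. Set
$$V_j=(U\cap B(a_j,1/j))\times[jh-h/4,\ jh+h/4].$$
These sets are disjoint and $\nu(V_j)\ge c_Uh/(2\tau j)$. Their union $V$ therefore has mass at least $ch\log(1/h)$. For a mark in $V_j$ we have $\int_0^\Delta|u-\tilde u|\le jh\cdot2/j+h/4$.

The reordering affects only $[0,Kh]\subset[0,\sqrt h]$. On that interval it changes the defect by at most $2M\sqrt h$. It preserves $\int_0^{Kh}G(0,\bar u(y))\,dy$, so for $s\ge Kh$ it changes the defect by at most $2LM(Kh)^2\le2LMh$. ∎

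The next lemma expresses the amplification. The waiting time for an edge of probability $q$ need only be logarithmic in $1/q$.

**Lemma 4.** Let $A$ be a set of marks of mass $p>0$, let $a\ge1$, and let $r=\lceil6a\rceil$. Call $w$ a *copy* of a node $v$ if it is reached from $v$ by fewer than $r$ edges, all with marks in $A$. Suppose that each copy $w$ is assigned, as a measurable function of $\phi_w$, a set $W_w$ of marks of mass at least $q$, where $qe^a\ge16p$.

Then any time interval of length $(a+1)/p$ after the birth of $v$ supports a *trial* with these properties.

- It inspects only births in that interval, and it succeeds with conditional probability at least $1/2$ given the past.
- On success it returns a child of a copy $w$. Given success, $\phi_w$ and the past, the mark of this child has law $\nu(\cdot\mid W_w)$.

The proof is in Appendix A. We now chain such trials together.

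**Lemma 5.** Let $\tilde u=(u_1,\dots,u_k)$ be a step control, and let $v$ be a node with $|s_v-jh|\le h/4$, where $0\le j\le k-2$. With probability at least $1/2$, within time $C\Lambda(h)$ of its birth, $v$ has a descendant $w$ such that $|s_w-(k-1)h|\le h/4$ and
$$\Big|\int_{s_v}^s\big(G(y,\phi_w(y))-G(y,\tilde u(y))\big)\,dy\Big|\le Ch\qquad(s_v\le s\le s_w).\tag{2}$$

*Proof.* Put $a=2\ell(h)$, $r=\lceil6a\rceil$ and $\omega=1/\log(1/h)\le1/8$. We construct nodes $v=v_j,v_{j+1},\dots,v_{k-1}$, each descending from the previous one, with
$$s_{v_i}=(i+\xi_i)h,\qquad|\xi_i|\le1/4.$$
To record the effect of the timing errors $\xi_i$, define
$$\beta_i=\frac{G(ih,u_i)-G(ih,u_{i+1})}{2M},\qquad Z_j=0,\qquad Z_i=Z_{i-1}+\xi_i\beta_i.$$
The vectors $\beta_i$ are deterministic and $|\beta_i|\le1$. If $|Z_{i-1}|>1/8$, we abort before stage $i$. Otherwise we apply Lemma 4 at $v_{i-1}$ with the following sets.

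*Copies.* Consider the marks with
$$\Delta\le h/(4r),\qquad\Delta|u-u_i|\le h^2/r.\tag{3}$$
They include $U\times[0,h^2/r]$. When $m=1$, (A2) shows that their mass is at least
$$\frac{c_U}\tau\int_{h^2/r}^{h/(4r)}\frac{h^2}{r\Delta}\,d\Delta=\frac{c_Uh^2}{r\tau}\log\frac1{4h}.$$
Since $c_U\le1$, for every $m$ we can choose among them a set $A$ of mass exactly $p=c_Uh^2b(h)/(2r\tau)$.

*Exit edges.* For a copy $w$, let $W_w$ consist of the marks with
$$|u-u_i|\le h,\qquad\frac{s_w+\Delta}h-i+\langle Z_{i-1},\beta_i\rangle\in[-\omega,\omega].\tag{4}$$
A copy has $s_w/h\in[i-\frac54,i-\frac12]$, and (4) puts $(s_w+\Delta)/h$ in $[i-\frac14,i+\frac14]$. The permitted values of $\Delta$ thus form an interval of length $2\omega h$ inside $[h/4,3h/2]\subset[0,\tau]$. Hence $\nu(W_w)\ge q:=2c_Uh^{m+1}\omega/\tau$, and
$$\frac{16p}q=\frac4r\,b(h)\,h^{1-m}\log\frac1h\le h^{1-m}\log^2\frac1h\le e^a.$$
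So Lemma 4 applies. We run trials in consecutive time intervals until one succeeds, and we let $v_i$ be the node it returns.

*Time.* Each trial lasts $(a+1)/p\le Ch\Lambda(h)$. The expected total number of trials is at most $2k$. By Markov's inequality, with probability at least $3/4$ there are at most $8k$ trials, and these take time at most $C\Lambda(h)$.

*Aborting.* By (4) and Lemma 4,
$$\xi_i=-\langle Z_{i-1},\beta_i\rangle+\zeta_i,$$
where $\zeta_i$ is uniform on $[-\omega,\omega]$ given the earlier stages. After an abort, continue this recursion with fresh independent $\zeta_i$. Then
$$Z_i=(I-\beta_i\beta_i^{\mathsf T})Z_{i-1}+\zeta_i\beta_i.$$
For $x\in\mathbb R^{n+1}$ and $y\in\mathbb R$ we have
$$|(I-\beta_i\beta_i^{\mathsf T})x|^2+\langle x,\beta_i\rangle^2\le|x|^2,\qquad\mathbb Ee^{y\zeta_i}\le e^{\omega^2y^2/2}.$$
Induction gives $\mathbb Ee^{\langle x,Z_i\rangle}\le e^{\omega^2|x|^2/2}$ for all $x$ and $i$. By a Chernoff bound in each coordinate, the probability of aborting is at most
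$$2k(n+1)\exp\Big(-\frac{\log^2(1/h)}{128(n+1)}\Big).$$
This is below $1/4$ for small $h$.

*Accuracy.* Suppose that there is no abort, and let $w=v_{k-1}$. Let $\psi$ equal $u_i$ on $[s_{v_{i-1}},s_{v_i})$. By (3) and (4), each stage contributes at most $h^2+\frac32h^2$ to $\int|\phi_w-\psi|$. Replacing $\phi_w$ by $\psi$ therefore changes the integral in (2) by $O(h)$.

The controls $\psi$ and $\tilde u$ differ only on the intervals with endpoints $ih$ and $(i+\xi_i)h$. For $j<i<k-1$, such an interval contributes $2Mh\,\xi_i\beta_i+O(h^2)$, whichever sign $\xi_i$ has. The partial sums of these contributions are $2MhZ_i+O(h)=O(h)$. The interval at $jh$ and the last interval met before time $s$ contribute $O(h)$ each. This proves (2). ∎

**Theorem 1.** Assume (A1) and (A2), and fix $\bar T$. There are $C=C(n,L,M,\bar T,\tau,c_U)$ and a problem-dependent $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $0<\eta\le1/4$, and let $\phi$ be any $\epsilon$-clear measurable control of duration at most $\bar T$. If
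$$\log N\ge C\Big(\Lambda(\epsilon)+\frac{\log(1/\eta)}{\epsilon\,b(\epsilon)}\Big),$$
then $P(D_N>D(\phi)+\epsilon)\le\eta$.

*Proof.* Let $v$ be a child of the root with mark in $V$. Take $j$ and $\tilde u$ from Lemma 3, and suppose that $v$ has a descendant $w$ as in Lemma 5. Together the two lemmas give
$$E_{\phi_w}(s)\le Ch+C\sqrt h\,\mathbf 1_{\{s\le\sqrt h\}}.$$
The integral of the right side is $O(h)$. By Lemma 1, $|z_{\phi_w}(s)-z_\phi(s)|\le Ch$ for $\sqrt h<s\le s_w$. Since $0\le T-s_w\le3h$, we also get $|z_{\phi_w}(s_w)-z_\phi(T)|\le Ch$. For $s\le\sqrt h$, the path of $w$ is within $M\sqrt h$ of $q_0$, so it is free when $h$ is small.

Choose $h=\epsilon/C_0$ with $C_0$ a sufficiently large constant. Then $\phi_w$ is admissible and costs at most $D(\phi)+\epsilon$. For small $\epsilon$ we have $\Lambda(h)\le C\Lambda(\epsilon)$ and $hb(h)\ge c\,\epsilon b(\epsilon)$.

Let $t$ be at least twice the time bound of Lemma 5. The subtrees of the root's children are independent given their marks. By Poisson thinning, the number of children born by time $t/2$ that have mark in $V$ and succeed in Lemma 5 is Poisson, with mean at least $t\nu(V)/4$. Hence
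$$P\big(J(t)>D(\phi)+\epsilon\big)\le e^{-c\,\epsilon b(\epsilon)t}\qquad\text{for }t\ge C\Lambda(\epsilon).\tag{5}$$
Take $t=\frac12\log N$. By (1), $P(\sigma_N\le t)\le e^{-\sqrt N}$. Both this probability and (5) are at most $\eta/2$ when the constant in the theorem is large enough. ∎

**Remark.** Lipschitz dependence on time is covered by adding time to the state. Suppose instead that $\phi$ is Lipschitz, as in Papadopoulos et al. Then we may take $u_i=\phi(ih)$ in Lemma 2 and $\beta_i=0$ in Lemma 5. The reordering in Lemma 3 changes the control by $O(h)$ in $L^1$ and keeps its total variation bounded. So the timing errors also cost only $O(h)$ in $L^1$, and $\|\phi_w-\phi\|_{L^1}=O(h)$.

In that case Theorem 1 holds even if $F$ is merely measurable in time, with $L$ and $M$ uniform in time. It also holds for any cost that is Lipschitz in the path and its duration. The constant then depends on these additional Lipschitz constants.

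### 5.2 The First Moment Approach

We now show that Theorem 1 is sharp for every $m$.

**The tracking example.** Let $n=1$, $f=1$, $q_0=0$, $S_{\rm free}=\mathbb R$ and $S_{\rm goal}=[1,\infty)$. Let $U$ be the ball of radius $1/2$ about the origin in $\mathbb R^m$. Fix a unit vector $\mathbf e$ and $g_0\in\{0,1\}$, and put
$$g(x,u)=g_0+|4u-x\mathbf e|.$$
Assumptions (A1) and (A2) hold with constants independent of $m$.

For $1\le T\le2$, the control $\phi(s)=s\mathbf e/4$ on $[0,T]$ is $(T-1)$-clear and costs $g_0T$. Thus $D^*=g_0$. For $g_0=0$ there is a linear optimal control with clearance one, so the lower bound applies even to smooth optimal controls with fixed clearance.

**Theorem 2.** There is $c=c(\tau)>0$ with the following property. In the tracking example, let $0<\epsilon\le\epsilon_0(m,\tau)$ and $0<\eta\le1/4$. If
$$\log N\le c\Big(\Lambda(\epsilon)+\frac{\log(1/\eta)}{\epsilon\,b(\epsilon)}\Big),$$
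then $P(D_N>D^*+\epsilon)>\eta$.

*Proof.* Define the *excess* of an edge with mark $(u,\Delta)$ that starts at time $s$ by
$$X=\int_0^\Delta|4u-(s+y)\mathbf e|\,dy.$$
Let $X_v$ be the total excess of the edges leading to $v$. An admissible node of cost at most $D^*+\epsilon$ has $s_v\ge1$ and $X_v\le\epsilon$.

Put $h=2\epsilon$, $\theta=\ell(h)/(4h)$ and $\lambda=\theta/h$. Appendix B shows that, for small $\epsilon$ and uniformly in $s$,
$$\mathbb Ee^{\theta\Delta-\lambda X}\le\Psi:=\frac{6b(h)}{\tau\lambda},\qquad P(X\le\epsilon)\le\frac{4\epsilon b(\epsilon)}\tau.\tag{6}$$

*The accuracy term.* Marks are independent of birth times. Applying (6) successively along each ancestral line gives
$$\mathbb E\sum_{v\text{ born by }t}e^{\theta s_v-\lambda X_v}\le\sum_{j\ge0}\frac{(t\Psi)^j}{j!}=e^{t\Psi}.$$
If $J(t)\le D^*+\epsilon$, one term of the sum is at least $e^{\theta/2}$. Take $t=\theta/(4\Psi)=\tau\Lambda(h)/384$. Markov's inequality bounds the probability of this event by $e^{-\theta/4}$.

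For small $\epsilon$ we have $\Lambda(2\epsilon)\ge\Lambda(\epsilon)/9$ and $\theta/4\ge1/\epsilon$. With $c_1=\tau/3456$ we obtain
$$P\big(J(c_1\Lambda(\epsilon))\le D^*+\epsilon\big)\le e^{-1/\epsilon}.\tag{7}$$

*The confidence term.* Without obstacles, iteration $j$ selects the root with probability $1/j$, independently of the other iterations. Given a set of marks of mass $\rho$, the probability that the root receives none of them in $N$ iterations is
$$\prod_{j=1}^N\Big(1-\frac\rho j\Big)\ge(1-\rho)\prod_{j=2}^N\Big(1-\frac1j\Big)^\rho=(1-\rho)N^{-\rho}.\tag{8}$$
The planner fails unless some edge at the root has excess at most $\epsilon$. By (6), the corresponding marks have mass $\rho\le4\epsilon b(\epsilon)/\tau<1/2$.

*Conclusion.* Take $c=c_1/4$. If $\log N\le2c\Lambda(\epsilon)$, then (1) and (7) give
$$P(D_N\le D^*+\epsilon)\le e^{-1/\epsilon}+e^{-c_1\Lambda(\epsilon)/2}<1/2.$$
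Otherwise the hypothesis implies $\log N\le2c\log(1/\eta)/(\epsilon b(\epsilon))$. Then $N^{-\rho}\ge\eta^{8c/\tau}\ge\sqrt\eta$, and (8) exceeds $\sqrt\eta/2\ge\eta$. ∎

### 5.3 Convergence Rate

To compare the output with $D^*$, we need nearly optimal controls to have some clearance. We call the optimum *robust* if the following holds.

- **(A3)** There are $K_0$ and $\bar T$ such that, for every small $\epsilon$, some $\epsilon$-clear control of duration at most $\bar T$ costs at most $D^*+K_0\epsilon$.

This holds with $K_0=0$ whenever an optimal control has positive clearance. It also holds in both versions of the tracking example. For large $t$ define
$$R(t)=\begin{cases}(\log\log t)^{2/3}\,(t\log t)^{-1/3},&m=1,\\[2pt]\big((m-1)\log t\big)^{2/3}\,t^{-1/3},&m\ge2.\end{cases}$$

**Theorem 3.** Under (A1)–(A3), there is a deterministic $C'<\infty$ such that almost surely
$$\limsup_{N\to\infty}\frac{D_N-D^*}{R(\log N)}\le C'.$$
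In the tracking example, the corresponding lower limit is almost surely at least a constant $c'(\tau)>0$.

*Proof.* For fixed $K>0$, substitution shows that $\Lambda(KR(t))/t$ tends to $3/K^3$ if $m=1$, and to $1/(9K^3)$ if $m\ge2$.

Take $\epsilon=KR(t)$ with $K$ large. By (A3) and (5),
$$P\big(J(t)>D^*+(K_0+1)KR(t)\big)\le e^{-ctR(t)}$$
for large $t$. In the tracking example, take $K$ small instead. Then (7) gives
$$P\big(J(t)\le D^*+KR(t)\big)\le e^{-1/(KR(t))}.$$
Both bounds are summable over integer $t$. The function $J$ is nonincreasing and $R(t+1)/R(t)\to1$. By the Borel–Cantelli lemma, almost surely, for all large real $t$,
$$J(t)-D^*\le CR(t),\qquad\text{and, in the example,}\quad J(t)-D^*\ge cR(t).\tag{9}$$
By (1) and Borel–Cantelli, $\sigma_N\ge\frac12\log N$ for all large $N$. In the example we also have $\sigma_N\le3\log N$ for all large $N$. Since $R(at)/R(t)\to a^{-1/3}$ for each $a>0$, the theorem follows. ∎

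### 5.4 A Different Sampling Strategy: Pruning by Cost

Almost all nodes of the full tree have very long durations. Pruning by cost avoids them without changing $J(t)$, so the same number of iterations buys more search time.

**Theorem 4.** Assume (A1)–(A3) and $\inf g>0$. Almost surely,
$$\limsup_{N\to\infty}\frac{D_N^{\rm pr}-D^*}{R\big((\log N)^2\big)}<\infty.$$
In the tracking example with $g_0=1$, the corresponding lower limit is almost surely positive. For $m\ge2$, the worst-case gap is therefore of order $(\log\log N/\log N)^{2/3}$.

*Proof.* Embed the pruned planner in the same full tree, and let $\sigma_N'$ be the time of its $N$th iteration. Suppose that an admissible node is not stored. The first unstored node on its ancestral line was then rejected because of its cost. Costs increase along the line, so a solution at least as good was already known. Hence $D_N^{\rm pr}=J(\sigma'_N)$. By (9), it remains to compare $\sigma_N'$ with $(\log N)^2$.

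*Lower bound on $\sigma'_N$.* The first solution appears at an almost surely finite time, and only finitely many nodes are born before it. Every node stored later has duration at most the cost of that solution divided by $\inf g$. So there is a finite random integer $B$ that bounds the duration of every node generated in an iteration.

For a fixed integer $B$, let $Y_B(t)$ count the nodes of the full tree born by time $t$ with duration at most $B$. A sum of $j$ edge durations is at most $B$ with probability at most $(B/\tau)^j/j!$. Thus
$$\mathbb EY_B(t)\le\sum_{j\ge0}\frac{(tB/\tau)^j}{(j!)^2}\le e^{2\sqrt{tB/\tau}}.$$
Apply Markov's inequality and Borel–Cantelli at integer times. Almost surely, for every integer $B\ge1$, we get $\log Y_B(t)\le4\sqrt{tB/\tau}$ for all large $t$. Since $N\le Y_B(\sigma_N')$ for the random $B$ above, eventually $\sigma_N'\ge\tau(\log N)^2/(16B)$.

*Upper bound on $\sigma'_N$ in the example.* Nodes of duration at most $1/5$ cost less than $1=D^*$, so they are all stored. For a large integer $a$, the edges with $\Delta\le1/(30a)$ generate from the root a Yule tree of rate $1/(30a\tau)$.

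At time $30\tau a^2$, this tree has more than $e^{a/2}$ nodes and no node of generation $6a$, except with probability at most $e^{-a/2}+(e/6)^{6a}$. These exceptional probabilities are summable in $a$. Outside the exceptional event, all its nodes have duration at most $1/5$. Taking $a=\lceil2\log N\rceil$ gives $\sigma'_N\le30\tau\lceil2\log N\rceil^2$ for all large $N$. ∎

### 5.5 Optimality Without Lipschitz Continuity

We return to the unpruned planner and drop (A1)–(A3). Fix $d>D^*$, and call a control *good* if it is admissible and costs less than $d$. Call a mark $(u,\Delta)$ *viable* if some good control of duration at least $\Delta$ equals $u$ on $[0,\Delta]$. Let $\rho_d$ be the mass of the viable marks.

**Theorem 5.** Suppose that:

- $f$ and $g$ are continuous;
- every measurable control has exactly one path from $q_0$, defined for its whole duration;
- $S_{\rm free}$ and $S_{\rm goal}$ are open, and $\mu$ has support $U$.

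Then $\rho_d>0$ for every $d>D^*$, and
$$P(D_N\ge d)\le N^{-\rho_d+o(1)}.$$
In particular, $D_N\to D^*$ almost surely. If there are no obstacles and $\rho_d<1$, the exponent is exact: $P(D_N\ge d)=N^{-\rho_d+o(1)}$.

*Proof.* We first recall why uniqueness implies continuous dependence. Let $\phi_j\to\phi$ in $L^1[0,T]$. Choose a ball that contains the range of $z_\phi$ in its interior, and stop each $z_{\phi_j}$ when it reaches the boundary. The stopped paths are uniformly Lipschitz.

Every subsequence has a further subsequence along which the stopped paths converge uniformly, the stopping times converge, and $\phi_j\to\phi$ almost everywhere. By dominated convergence, the limit solves the equation for $\phi$ up to the limiting stopping time. By uniqueness it equals $z_\phi$ there. Since $z_\phi$ avoids the boundary, the paths are eventually not stopped. Hence $z_{\phi_j}\to z_\phi$ uniformly.

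Extending controls by a constant value, we conclude that a good control stays good under small changes of its duration and small changes in $L^1$. Piecewise constant controls are dense. So good piecewise constant controls exist, and each viable mark in $U\times(0,\tau)$ is the first mark of one whose edge durations all lie in $(0,\tau)$.

Such a control stays good when its marks vary in small neighborhoods, each of positive mass. This has two consequences. First, the viable marks form a nonempty relatively open set in $U\times(0,\tau)$, so $\rho_d>0$. Second, the subtree of a child of the root with such a mark almost surely contains a good node, because every node eventually has a child in any given set of marks of positive mass.

Let $\pi_x(y)$ be the probability that the subtree of a root child with mark $x$ contains a good node within time $y$ of that child's birth. As $y\to\infty$, it increases to the indicator of viability for almost every $x$. Poisson thinning gives
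$$P(J(t)\ge d)=\exp\Big(-\int_0^t\!\!\int\pi_x(y)\,\nu(dx)\,dy\Big)=e^{-(\rho_d+o(1))t}.$$
Take $t=\log N-\log\log N$. By (1), $P(\sigma_N\le t)\le1/N$. Since $\rho_d\le1$, the upper bound follows.

The sequence $D_N$ is nonincreasing and at least $D^*$, so it converges to $D^*$ almost surely. The lower bound without obstacles is (8) applied to the viable marks. ∎

## 6 Summary and Discussion

For Lipschitz problems with a regular control set and a robust optimum, we have determined the worst-case convergence rate of the uniform planner with sampled integration times. The exponent of $1/\log N$ is $1/3$ for every control dimension. For $m\ge2$ and small $\epsilon$, with the other constants fixed, the control dimension only multiplies the accuracy term in $\log N$ by a factor of order $m^2$.

Pruning by cost doubles the exponent when the running cost is bounded away from zero, but convergence remains logarithmic. Asymptotic optimality itself holds under the much weaker assumptions of Theorem 5.

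Two questions remain. The running cost in our lower bound is Lipschitz but not differentiable, and smoother data may allow faster rates. We have also not analyzed pruning by neighborhoods, which removes the near-copies on which our upper bound relies.

## Appendix A: Success Probability of a Trial

We prove Lemma 4. Start with $v$ alone at the beginning of the interval. For time $a/p$, follow only new births with marks in $A$. These form a Yule tree of rate $p$.

The size of this tree is at most $e^a/8$ with probability at most $1/8$. It contains a node of generation $r$ with probability at most
$$\frac{a^r}{r!}\le\Big(\frac{ea}r\Big)^r\le\Big(\frac e6\Big)^6<\frac18.$$
In either case, declare failure.

Otherwise we have more than $e^a/8$ copies. During the remaining time $1/p$, watch each of these copies $w$ for a birth with mark in $W_w$, and return the first such child. These births form independent Poisson processes of total rate at least $qe^a/8\ge2p$. None occurs with probability at most $e^{-2}<1/4$. The total failure probability is therefore at most $1/2$.

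Given the parent $w$ and the time of the first such birth, its mark has law $\nu(\cdot\mid W_w)$, because the marks of a Poisson process are independent of its arrival times. ∎

## Appendix B: Estimates for a Single Edge

We prove (6). Put $Q=\frac12|4u-(s+\Delta/2)\mathbf e|$. Projection onto $\mathbf e$ gives $X\ge\Delta^2/4$, and Jensen's inequality gives $X\ge2\Delta Q$. Averaging the two,
$$X\ge\Delta^2/8+\Delta Q.$$

The vector $4u$ is uniform on a ball of radius $2$, so $P(Q\le x\mid\Delta)\le x^m$. Hence, for $y>0$,
$$\mathbb E(e^{-yQ}\mid\Delta)\le H(y):=\int_0^1e^{-yx}\,mx^{m-1}\,dx\le\min\{1,\ m!\,y^{-m}\}.$$
For $m\ge2$ we have $\int_0^\infty H=m/(m-1)\le2$. For $m=1$ we have $\int_0^{1/h}H\le1+\log(1/h)$. In both cases, for small $h$,
$$\int_0^{1/h}H(y)\,dy\le2b(h).\tag{10}$$

For the first estimate, start from
$$\tau\,\mathbb Ee^{\theta\Delta-\lambda X}\le\int_0^\infty e^{\theta\Delta-\lambda\Delta^2/8}H(\lambda\Delta)\,d\Delta.$$
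Since $\lambda/\theta=1/h$, (10) bounds the part with $\Delta\le1/\theta$ by $2e\,b(h)/\lambda$.

For $\Delta>1/\theta$ we have $H(\lambda\Delta)\le m!\,h^m$. Evaluating the Gaussian integral over the whole line bounds this part by
$$m!\,h^m\sqrt{8\pi/\lambda}\;e^{2\theta^2/\lambda}=\frac{m!}\lambda\sqrt{2\pi\,\ell(h)\,h^{m-1}\log(1/h)}.$$
Here we used $\lambda=\ell(h)/(4h^2)$ and $2\theta^2/\lambda=\ell(h)/2$. The last square root is $o(b(h))$, both for $m=1$ and for $m\ge2$. Since $2e<6$, the first estimate in (6) follows.

For the second estimate, $X\le\epsilon$ implies $\Delta\le2\sqrt\epsilon\le1$ and $\Delta Q/\epsilon\le1/2$. By (10),
$$P(X\le\epsilon)\le\frac{e^{1/2}}\tau\int_0^1H(\Delta/\epsilon)\,d\Delta\le\frac{4\epsilon b(\epsilon)}\tau.$$
∎
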